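# In which Banach spaces is the global Newton method optimal?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a map between Banach spaces with $\|F'\|\le\lambda$ and $\|F'^{-1}\|\le 1/\mu$, and let $F'$ have Lipschitz constant $L$. Put $Q=\lambda/\mu$ and $h=L\|F(x_0)\|/\mu^2$. The global Newton method finds an approximate root in about $2h$ evaluations. We show that the geometry of the domain $X$ decides whether this order can be improved. If $X$ is superreflexive, a recursive secant variant needs $O(h^\alpha)$ evaluations, where $\alpha<1$ depends on $X$ and $Q$. Otherwise, for every $Q>25$ and every $h$, there is a finite dimensional subspace of $X$ on which each deterministic method needs at least $h/2000-2$ evaluations. In a Banach lattice the lower bound holds on $X$ itself, with the constants and the threshold for $Q$ depending on $X$. For underdetermined equations we get a dichotomy on $X$ itself at every $Q>1$: a deterministic method with $o(h)$ evaluations exists if and only if $X$ is superreflexive.

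*Keywords:* global Newton method; computational complexity; superreflexivity.

---

Goldstein (1988, 1989) asked how good global Newton methods are on maps whose derivative is bounded above and below. In Hilbert space he showed that a version of the method of Smale (1986) reaches a point satisfying the Kantorovich inequalities in about $11.46\,h\ln(1.443\ln 8Q)$ steps, and he emphasized how little this depends on the condition number $Q$. Polyak and Tremba (2017) give a bound of $\lceil 2h\rceil$ damped Newton steps, in arbitrary norms and also for underdetermined systems. Neither the norm nor $Q$ appears in that bound.

Two questions remain. Is the order $h$ forced by the problem, or only by the method? Can a bound on $Q$ be put to use? Yudin and Gasnikov (2026) prove lower bounds for a class of Gauss–Newton methods, but note that it excludes higher derivatives and general secant updates. Su, Zhang and Zhao (2026) obtain a dimension free bound when $F$ is a gradient. We assume no symmetry or monotonicity, and we allow every deterministic method.

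The answer depends on the space, and there are two cases. Recall that $X$ is superreflexive if it has an equivalent uniformly convex norm. In such a space, for instance $L_p$ with $1<p<\infty$, a bound on $Q$ saves a power of $h$. In every other space, for instance $L_1$ or $C[0,1]$, the global Newton method is optimal up to a constant factor over the finite dimensional subspaces, already for $Q>25$. So for these $Q$, no space has an intermediate worst case such as $h/\log h$ over its subspaces.

The principal result is the lower bound. It rests on an explicit diffeomorphism of $\mathbb R^M$ whose derivative and inverse derivative are each a signed sum of three averages of monotone changes of index. A theorem of Brunel and Sucheston (1975, 1976) makes such operators uniformly bounded on suitable subspaces of every space that is not superreflexive.

Several ideas are borrowed.

- Secant predictors are standard in continuation; see Allgower and Georg (1990).
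- Lemma 2.0 is a form of the coarse differentiation of Bates, Johnson, Lindenstrauss, Preiss and Schechtman (1999).
- Revealing one coordinate for each evaluation is the device of Nemirovsky and Yudin (1983). Smooth versions for optimization appear in Guzmán and Nemirovski (2015) and Carmon, Duchi, Hinder and Sidford (2020).
- Ostrovskii and Randrianantoanina (2017) used the Brunel–Sucheston theorem to embed graphs in spaces that are not superreflexive.

---

**DEFINITION 1.0** Let $E$ and $Y$ be real Banach spaces. We consider Fréchet differentiable maps $F:E\to Y$ such that each $F'(x)$ is onto and
$$\mu\|v\|\le\|F'(x)v\|\le\lambda\|v\|,\qquad \|F'(x)-F'(x')\|\le L\|x-x'\|.$$
By the Hadamard–Lévy theorem $F$ is a bijection, and
$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le\lambda\|x-x'\|.$$
Call $x$ an *approximate root* if $L\|F(x)\|/\mu^2\le 1/2$. Newton's method converges quadratically from such a point.

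An *evaluation* at $x$ returns $F(x)$ and $F'(x)$. A *method* knows $x_0,\mu,\lambda,L$. It chooses its evaluation points and its output as arbitrary functions of the earlier answers. Let $N(E,Q,h)$ be the least number of evaluations with which some method finds an approximate root of every such $F:E\to E$ having $\lambda/\mu\le Q$ and $L\|F(x_0)\|/\mu^2\le h$.

Replacing $F$ by $(L/\mu^2)F(x_0+\mu x/L)$, we may assume when convenient that $x_0=0$, $\mu=L=1$ and $\lambda=Q$.

**THEOREM 1.1** *Let $X$ be a real Banach space and let $h\ge1$.*

*(a) If $X$ is superreflexive, there are $q\ge2$ and $c>0$, depending only on $X$, such that for every closed subspace $E\subset X$ and every $Q\ge 1$,*
$$N(E,Q,h)\le 10\,h^{\,1-cQ^{-q}}.$$

*(b) If $X$ is not superreflexive and $Q>25$, there is a finite dimensional subspace $E\subset X$ with*
$$N(E,Q,h)\ge h/2000-2.$$

*(c) If $X$ is a Banach lattice that is not superreflexive, there are $Q_X$ and $c_X>0$ such that $N(X,Q,h)\ge c_Xh$ for all $Q\ge Q_X$ and all large $h$.*

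*(d) If $Q\le1.05$, then $N(X,Q,h)\le30\,h^{0.7}$ whatever the space $X$.*

Part (d) shows that (b) needs some lower limit on $Q$. Parts (a) and (d) are Claims 3.1 and 3.2, which allow any target space $Y$. Parts (b) and (c) are proved in 5.2.

---

We use the following theorem of Pisier (1975). If $X$ is superreflexive, there are $q\ge2$ and $C\ge1$ such that every $X$-valued martingale $(Z_j)$ satisfies
$$\sum_{j\ge0}\mathbb E\|Z_{j+1}-Z_j\|^q\le C^q\sup_j\mathbb E\|Z_j\|^q. \tag{1}$$
For an interval $[a,b]$ we write $m$ for its midpoint and $\ell$ for its length.

**LEMMA 2.0** *Assume (1). Let $0<\theta\le1$, $J=\lceil2(C/\theta)^q\rceil$ and $k=2J$. Let $\gamma:[0,2^k]\to X$ have Lipschitz constant $K$. Then for some power of two $\ell>2^J$, at least half of the dyadic intervals of length $\ell$ satisfy*
$$\|\gamma(a)-2\gamma(m)+\gamma(b)\|\le\theta K\ell. \tag{2}$$

PROOF Give $[0,2^k]$ the uniform probability. On each dyadic interval of length $\ell=2^{k-j}$ set $Z_j=(\gamma(b)-\gamma(a))/(K\ell)$. This is a martingale with $\|Z_j\|\le1$. On the two halves of such an interval,
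$$Z_{j+1}-Z_j=\pm(\gamma(a)-2\gamma(m)+\gamma(b))/(K\ell).$$
Let $\beta_j$ be the fraction of these intervals that violate (2). By (1), $\theta^q\sum_{j<J}\beta_j\le C^q$. Hence $\beta_j\le1/2$ for some $j<J$. ∎

---

**ALGORITHM 3.0** Normalize so that $\mu=L=1$. Say that $x$ is *at* $y$ if $\|F(x)-y\|\le1/2$. Given $x$ at $y$, the procedure MOVE$(x,y,y')$ returns a point at $y'$. Put $d=\|y'-y\|$.

1. If $d\le1/2$, evaluate at $x$ and return $x-F'(x)^{-1}(F(x)-y')$.
2. Otherwise put $\bar y=(y+y')/2$, $\bar x=\mathrm{MOVE}(x,y,\bar y)$ and $p=2\bar x-x$. Evaluate at $p$.
3. If $\|F(p)-y'\|\le d/4$, return MOVE$(p,F(p),y')$. If not, return MOVE$(\bar x,\bar y,y')$.

The method is MOVE$(0,F(0),0)$. It uses no knowledge of $Q$ or of the constants in (1).

The Newton step in 1 has length at most 1, so its residual is at most $1/2$. Repeating this step along the segment from $F(0)$ to $0$ is the global Newton method, with $\lceil2h\rceil$ evaluations.

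Let $W(r)$ be one more than the largest number of evaluations in a call with $d\le r$. The method uses at most $W(h)$ evaluations, counting the first. A call with $d>1/2$ makes one evaluation and two calls of at most half its size. Therefore
$$W(1/2)\le2,\qquad W(2r)\le2W(r),\qquad W(tr)\le2tW(r)\quad(t\ge1). \tag{3}$$

**CLAIM 3.1** *If $E$ satisfies (1), then for $h\ge1$,*
$$W(h)\le10\,h^{1-\delta},\qquad \delta=\frac1{30(8CQ)^q}.$$

PROOF Take $\theta=1/(8Q)$, and $J$ and $k$ as in Lemma 2.0. We first show that
$$W(2^kr)\le\tfrac78\,2^kW(r)\qquad(r\ge1/2). \tag{4}$$
Calls with $d\le2^{k-1}r$ obey this bound by (3). For the others put $\rho=d/2^k$, so that $1/4<\rho\le r$. Set
$$y(t)=y+t(y'-y)/2^k,\qquad \gamma(t)=F^{-1}(y(t)).$$
Then $\gamma$ has Lipschitz constant $\rho$.

Follow the calls that run along this segment, down to size $\rho$. They correspond to dyadic intervals of $[0,2^k]$, which we call *visited*. If the test in step 3 succeeds on a visited interval with $\ell\ge4$, call its right half *skipped*. That half is replaced by one call of size at most $\rho\ell/4$, and $W(\rho\ell/4)\le(\ell/4)W(r)$.

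If we add one to the cost of every call, the cost of a call is the sum of the costs of its two subcalls. So each skipped unit interval contributes at most $W(r)/2$. Each other unit interval contributes at most $W(r)$.

Take the length $\ell$ given by Lemma 2.0, and a visited interval of that length satisfying (2). The points $x$ and $\bar x$ of its call lie within $1/2$ of $\gamma(a)$ and $\gamma(m)$. Thus $\|p-\gamma(b)\|\le\rho\ell/(8Q)+3/2$, and
$$\|F(p)-y(b)\|\le\rho\ell/8+3Q/2\le\rho\ell/4,$$
because $\ell>2^J\ge48Q$. The test succeeds and the right half is skipped. An interval of this length that is not visited already lies in a skipped half. Hence at least a quarter of $[0,2^k]$ is skipped, which proves (4).

Let $i$ be the largest integer with $2^{ki}\le2h$. By (3) and (4),
$$W(h)\le8h(7/8)^i\le10\,h^{1-1/(6k)}.$$
Finally, $k\le5(8CQ)^q$. ∎

**CLAIM 3.2** *If $Q\le1.05$, then $W(h)\le30\,h^{0.7}$ for $h\ge 1$ in every Banach space.*

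PROOF We use the reflections in Väisälä's (2003) proof of the Mazur–Ulam theorem. For midpoint estimates of this kind see also Vestfrid (2005).

Let $a,b\in E$ have midpoint $m$, and put $\Delta=\|F(a)-2F(m)+F(b)\|$. Define
$$\sigma(x)=a+b-x,\qquad \sigma'(y)=F(a)+F(b)-y,$$
$$g_0=\sigma F^{-1}\sigma'F,\qquad g_{n+1}=\sigma g_n^{-1}\sigma g_n.$$
Each $g_n$ fixes $a$ and $b$. Both $g_n$ and $g_n^{-1}$ have Lipschitz constant $Q^{2^n}$. Since $\sigma$ is an isometry fixing $m$, we have $\|g_0m-m\|\ge\Delta/Q$ and
$$\|g_{n+1}m-m\|=\|g_n^{-1}\sigma g_nm-m\|\ge2\|g_nm-m\|/Q^{2^n}.$$
So $\|g_nm-m\|\ge2^n\Delta/Q^{2^n}$. Since $g_na=a$, we also have $\|g_nm-m\|\le(Q^{2^n}+1)\|m-a\|$. Taking $n=4$ and $Q\le 1.05$ gives $\Delta\le0.44\|m-a\|$.

Apply this to the points $x,\bar x,p$ of step 2. Since $\|\bar x-x\|\le d/2+1$,
$$\|F(p)-y'\|\le0.44(d/2+1)+3/2\le d/4\qquad\text{when } d\ge65.$$
Hence $W(r)\le\max\{W(65),\,W(r/2)+W(r/4)\}$. For $1\le r\le65$, (3) gives $W(r)\le8r\le30r^{0.7}$. The claim follows by induction, because $2^{-0.7}+4^{-0.7}<1$. ∎

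**REMARK 3.3** As in Goldstein (1988), the derivative may have jumps. Suppose $F$ is a bi-Lipschitz bijection with constants $\mu$ and $\lambda$. Suppose an evaluation returns $F(x)$ and an operator $D(x)$ with $\|D(x)^{-1}\|\le1/\mu$ and
$$\|F(x+v)-F(x)-D(x)v\|\le\mu\|v\|/2\qquad\text{for }\|v\|\le\rho.$$
The constant $L$ was used only in step 1. So both claims hold with $h=\|F(x_0)\|/(\mu\rho)$, and the method reaches $\|F(x)\|\le\mu\rho/2$. From there each Newton step halves the residual.

---

**CONSTRUCTION 4.0** Choose an even $C^\infty$ function $g\ge0$ that vanishes on $[-\frac12,\frac12]$ and satisfies $|g'|\le1$ and $g(t)\ge|t|-1$. Put $\psi(t)=\int_0^te^{-g}$. Then $\psi$ is odd, $\psi(t)=t$ for $|t|\le\frac12$, and
$$|\psi|\le2,\qquad 0<\psi'\le1,\qquad|\psi''|\le\psi'.$$
For $\xi\in\mathbb R^M$ define
$$u_M=\xi_M,\qquad u_s=u_{s+1}+\psi(\xi_s-u_{s+1})\quad(1\le s<M).$$
Define $y=\Phi^M(\xi)$ by
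$$y_1=u_1,\qquad y_{s+1}=u_s+u_{s+1}-\xi_s\quad(1\le s<M).$$
Thus $u$ follows $\xi$ at limited speed, and $y$ is essentially the reflection of $\xi$ in $u$. We drop the superscript when it is $M$.

For a nondecreasing map $\tau$ of $\{1,\dots,M\}$ into itself, let $R_\tau\xi=\xi\circ\tau$. For a matrix $B$ in the span of the $R_\tau$, put
$$[B]=\inf\Big\{\sum|a_\tau| : B=\sum a_\tau R_\tau\Big\}.$$
This is a norm. It dominates the operator norm on $\ell_\infty^M$, and $[I]\le1$.

**LEMMA 4.1** *The map $\Phi$ is a $C^\infty$ diffeomorphism with $\Phi(0)=0$, and the following hold for every $M$.*

*(i) $[\Phi'(\xi)]\le3$ and $[\Phi'(\xi)^{-1}]\le3$. The first row of $\Phi'(\xi)$ is a probability vector.*

*(ii) $[\Phi'(\xi)-\Phi'(\xi')]\le16\|\xi-\xi'\|_\infty$.*

*(iii) If $\xi_t,\dots,\xi_M$ lie in an interval of length less than $1/2$, then*
$$\Phi^M(\xi)=(\Phi^t(\xi_1,\dots,\xi_t),\,\xi_{t+1},\dots,\xi_M).$$

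*(iv) $|y_1-\xi_M|\le2M$.*

PROOF For a matrix $P$ write $T(s,j)=\sum_{l>j}P_{sl}$, where $0\le j\le M$. Call $P$ *monotone* if $T(s,0)=1$ and $T$ is nonincreasing in $j$ and nondecreasing in $s$.

A monotone matrix has $[P]\le1$. Indeed, for $0\le\omega<1$ the map $\tau_\omega(s)=\min\{j:T(s,j)\le\omega\}$ is nondecreasing, and $P=\int_0^1R_{\tau_\omega}\,d\omega$.

Let $S(P)$ be the matrix whose rows are $(1,0,\dots,0)$ followed by the first $M-1$ rows of $P$. If $P$ is monotone, so is $S(P)$.

*(i)* Put $p_s=\psi'(\xi_s-u_{s+1})$ for $s<M$, and $p_M=1$. Then $du_s=(1-p_s)\,du_{s+1}+p_s\,d\xi_s$. So $P=\partial u/\partial\xi$ has
$$T(s,j)=\prod_{i=s}^j(1-p_i),$$
an empty product being 1. Thus $P$ is monotone. Moreover
$$\Phi'=P+S(P)-S(I). \tag{5}$$
This gives the first bound and the statement about the first row.

Since $y_{s+1}-u_s=-(\xi_s-u_{s+1})$ and $\psi$ is odd, the defining equations are equivalent to
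$$u_1=y_1,\qquad u_{s+1}=u_s+\psi(y_{s+1}-u_s),$$
$$\xi_M=u_M,\qquad\xi_s=u_s+u_{s+1}-y_{s+1}.$$
These are the original equations with the order of the indices reversed. So $\Phi^{-1}=\mathcal J\Phi\mathcal J$, where $\mathcal J$ reverses the coordinates. Conjugation by $\mathcal J$ permutes the $R_\tau$, and the second bound follows.

*(ii)* Let a dot denote differentiation in a direction of max norm at most 1. Since $P$ is stochastic, $|\dot u_s|\le1$. Hence $|\dot p_s|\le2p_s$.

Define $\hat T$ like $T$, with $p_s/2$ in place of $p_s$ for $s<M$. For $j<M$, expanding the product gives
$$\hat T(s,j)=\prod_{i=s}^j\big((1-p_i)+p_i/2\big)\ge T(s,j)+\frac12\sum_{i=s}^jp_i\prod_{\substack{s\le l\le j\\ l\ne i}}(1-p_l).$$
Therefore $|\dot T|\le4(\hat T-T)$.

For $s\le j<M$, the successive differences of $T$ are
$$T(s,j-1)-T(s,j)=p_jT(s,j-1),\qquad T(s+1,j)-T(s,j)=p_sT(s+1,j).$$
Each has the form $pT$, and the corresponding difference of $\hat T$ is $p\hat T/2$. The derivative of $pT$ is at most
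$$2pT+4p(\hat T-T)\le 4p\hat T=8\,(p\hat T/2)$$
in absolute value. The difference $T(s,M-1)-T(s,M)$ equals $T(s,M-1)$, and its derivative is at most $4\hat T(s,M-1)$ in absolute value. All other successive differences vanish identically.

It follows that $\hat T\pm\dot T/8$ are the arrays of two monotone matrices $P^\pm$, and $\dot P=4(P^+-P^-)$. By (5),
$$\dot\Phi'=4\big(P^+-P^-+S(P^+)-S(P^-)\big).$$
So $[\dot\Phi']\le16$. Integrate along the segment from $\xi'$ to $\xi$.

*(iii)* By downward induction, $u_s=\xi_s$ for $s\ge t$. So $y_s=\xi_s$ for $s>t$, and the remaining equations are those of $\Phi^t$.

*(iv)* We have $|u_s-u_{s+1}|\le2$ for each $s$. ∎

---

**DEFINITION 5.0** A norm on $\mathbb R^n$ is a *variation norm* if

- $\|x\circ\tau\|\le\|x\|$ for every nondecreasing map $\tau$ of $\{1,\dots,n\}$ into itself, and
- the indicator of $\{k,\dots,n\}$ has norm 1 for each $k$.

The max norm is an example. So is $|x_1|+\sum|x_{i+1}-x_i|$, which gives a space isometric to $\ell_1^n$. Taking $\tau$ constant shows that the coordinate functionals $\delta_i$ have norm at most 1.

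**CLAIM 5.1** *Given $M\ge2$ and $\epsilon>0$, there is an $n$ with the following property. For every variation norm on $\mathbb R^n$ and every method, there is a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ such that*
$$\|F'\|\le5+\epsilon,\quad\|F'^{-1}\|\le5+\epsilon,\quad\operatorname{Lip}F'\le16+\epsilon,\quad\|F(0)\|=4M,$$
*and the first $M-1$ points chosen by the method all satisfy $\|F(x)\|\ge\|F(0)\|/5$. This holds even if an evaluation returns the germ of $F$ at the point.*

PROOF Let $0<\eta\le1/200$ be small in terms of $M$ and $\epsilon$. The unit ball of a normed space of dimension at most $M$ can be split into at most $D=\lceil(1+4M/\eta)^M\rceil$ sets of diameter at most $\eta/M$. Take $n=(2D)^M$, $A_0=\{1,\dots,n\}$ and $c_0=0$.

*The answers.* In round $t=1,\dots,M-1$ the method presents a point $x^t$. We add a final round $t=M$ with $x^M=0$. Let $H_t$ be the span of $x^1,\dots,x^t$.

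Choose $A\subset A_{t-1}$ with $|A|\ge|A_{t-1}|/D$ such that the restrictions of the $\delta_i$, $i\in A$, to $H_t$ are within $\eta/M$ of each other. Put $c_t=\min A$ and $A_t=A\setminus\{c_t\}$. Then $|A_t|\ge(2D)^{M-t}$, and $c_1<c_2<\cdots$.

Put $f_1=\delta_{c_1}$. For $t\ge2$ choose a functional $f_t$ with
$$f_t=f_{t-1}\ \text{ on }H_{t-1},\qquad\|f_t-\delta_{c_t}\|\le(t-1)\eta/M. \tag{6}$$
This is possible by the Hahn–Banach theorem. Indeed, by induction and the choice made in round $t-1$, the restriction of $f_{t-1}-\delta_{c_t}$ to $H_{t-1}$ has norm at most $(t-1)\eta/M$.

Let $v_t$ be the indicator of $(c_{t-1},c_t]$ for $t<M$, and let $v_M$ be the indicator of $(c_{M-1},n]$. Let $b$ be the indicator of $(c_1,n]$. Then $\|v_t\|\le2$ and $\|b\|=1$. With $\Theta^t=\Phi^t-\mathrm{id}$, define
$$F_t(x)=x+4Mb+\sum_{s\le t}\Theta_s^t\big(f_1(x),\dots,f_t(x)\big)\,v_s.$$
Answer the evaluation at $x^t$ with the germ of $F_t$. At the end put $F=F_M$.

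By (6), $f_s(x^t)=f_t(x^t)$ for all $s\ge t$. By Lemma 4.1(iii), $F=F_t$ near $x^t$. So all the answers are correct for $F$. Also $F(0)=4Mb$.

*The constants.* Write
$$Ux=(f_s(x))_s,\qquad U_0x=(x_{c_s})_s,\qquad V\xi=\sum_s\xi_sv_s.$$
Then $U_0V=I$ and $\|(U-U_0)x\|_\infty\le\eta\|x\|$.

For nondecreasing $\tau$ we have $VR_\tau U_0x=x\circ\tau'$, where $\tau'$ takes the value $c_{\tau(s)}$ on the support of $v_s$. The map $\tau'$ is nondecreasing. Hence
$$\|VBU_0\|\le[B],\qquad\|VB(U-U_0)\|\le2M\eta\,[B]. \tag{7}$$

Now $F'(x)=I+V(\Phi'-I)U$, with $\Phi'$ taken at $Ux$. By (7) this is within $8M\eta$ of the operator $I+V(\Phi'-I)U_0$, whose inverse is $I+V(\Phi'^{-1}-I)U_0$. Both of these operators have norm at most 5, by (7) and Lemma 4.1(i). By (7) and Lemma 4.1(ii),
$$\operatorname{Lip}F'\le16(1+2M\eta)(1+\eta).$$
For small $\eta$ we get the stated bounds, and also $\|F'^{-1}\|\le6$.

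*The residual.* Let $x=x^t$ with $t<M$. Put $\xi=Ux$ and $y=\Phi(\xi)$. Then $\xi_{M-1}=\xi_M$, so $y_M=\xi_M$ and $|y_M-y_1|\le2M$ by Lemma 4.1(iii) and (iv). We have
$$U_0F(x)=y+4M(0,1,\dots,1)+(U_0-U)x.$$
Subtracting the first coordinate from the last gives
$$2\|F(x)\|\ge2M-2\eta\|x\|.$$
Also $\|x\|\le6\|F(x)-F(0)\|\le6(\|F(x)\|+4M)$. Since $\eta\le1/200$, these inequalities give $\|F(x)\|\ge4M/5$. ∎

**PROOF OF THEOREM 1.1(b), (c) 5.2** We use the following theorem of Brunel and Sucheston (1975, 1976). If $X$ is not superreflexive, there is a Banach space with a basis $(e_i)$ having three properties.

- Each of its finite dimensional subspaces embeds in $X$ with distortion arbitrarily close to 1.
- The norm of $\sum a_ie_i$ is unchanged when zeros are inserted among the coefficients.
- The norm is not increased when two consecutive coefficients are replaced by their sum.

On $\mathbb R^n$ put
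$$\|x\|=\Big\|\sum_{i=1}^nx_i(e_i-e_{i+1})\Big\|\Big/\|e_1-e_2\|.$$
The coefficients of the vector on the right are $x_1,\ x_2-x_1,\ \dots,\ x_n-x_{n-1},\ -x_n$. Those belonging to $x\circ\tau$ are their sums over consecutive, possibly empty, blocks. The indicator of $\{k,\dots,n\}$ corresponds to $e_k-e_{n+1}$. So this is a variation norm, and the resulting space embeds in $X$ with distortion as near to 1 as we please.

Let $Q>25$ and $M=\lfloor h/2000\rfloor$. We may assume $M\ge2$. Choose $\kappa\in(5,5.1]$ with $\kappa^2\le Q$. Apply Claim 5.1 with $\epsilon$ small, and transfer it to a subspace $E\subset X$. The resulting maps have
$$\lambda=\kappa,\qquad \mu=1/\kappa,\qquad L=17,\qquad \|F(0)\|\le4.4M.$$
Hence $L\|F(0)\|/\mu^2\le2000M\le h$. The first $M-1$ points have residual at least $M/2$, so none is an approximate root. Counting the output as one of these points, we get $N(E,Q,h)\ge M-1$. This proves (b).

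For (c) we use a theorem of Johnson and Tzafriri (1977). If a Banach lattice $X$ is not superreflexive, there is a constant $K$ such that, for every $n$, $X$ has a subspace that is $K$-isomorphic to $\ell_\infty^n$ or $\ell_1^n$ and is the range of a projection $\Pi$ with $\|\Pi\|\le K$.

Extend the maps of Claim 5.1 to $X$ by
$$\tilde F(x)=F(\Pi x)+x-\Pi x.$$
The constants $\lambda,\mu,L$ of $\tilde F$ can be taken to depend only on $K$. One evaluation of $F$ simulates one evaluation of $\tilde F$, and $\Pi\tilde F(x)=F(\Pi x)$. So, up to factors depending on $K$, the initial residual is at most $M$ and the first $M-1$ residuals are at least $M$. This proves (c). ∎

**REMARK 5.3** The dimension in Claim 5.1 is large, but in the max norm $n=M(M+1)$ suffices. Split the coordinates into $M$ blocks of size $M+1$. In round $t$ choose a functional $f_t$ of norm 1 on block $t$ that vanishes on $x^1,\dots,x^t$. Choose a unit vector $v_t$ in that block with $f_t(v_t)=1$, and take $b=-v_1$. Then $UV=I$ and $\|VR_\tau U\|\le1$, so the proof applies with $U_0=U$. Thus the global Newton method is optimal up to a constant factor on $\ell_\infty^n$ with $Q=25$ and $n=O(h^2)$.

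**REMARK 5.4** In the sequence space $c_0$ the linear bound also holds for randomized methods, with $Q=9$. Let $v_t$ be the $c_t$-th unit vector, let $f_t$ be the $c_t$-th coordinate, and take $b=-v_1$.

The law of $x^t$ is determined by $F_1,\dots,F_{t-1}$. Choose a nonrandom $c_t>c_{t-1}$ so that
$$\sup_{i\ge c_t}|x^t_i|<1/4$$
with probability at least $1-1/(2M)$. With probability at least $1/2$, Lemma 4.1(iii) and (iv) then show that all the answers are those of $F_M$ and that all the residuals exceed $M$. Apart from a translation, $F_M$ acts as $\Phi$ on $M$ coordinates and as the identity on the rest. So $\lambda=1/\mu=3$.

---

We now drop injectivity, which removes both the passage to subspaces and the restriction $Q>25$. Consider $F:X\to Y$ with $\|F'\|\le\lambda$ and $\operatorname{Lip}F'\le L$. Assume that for every $x$ and $y$ the equation $F'(x)v=y$ has a solution with $\|v\|\le\|y\|/\mu$. Define $N^*(X,Q,h)$ as in Definition 1.0, taking the worst case over $Y$. The global Newton method again gives $N^*\le\lceil2h\rceil$.

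**THEOREM 6.0** *Let $X$ be a real Banach space, and let $Q>1$ and $h\ge1$.*

*(a) If $X$ is superreflexive, there are $c',C'>0$, depending on $X$ and $Q$, such that with $q$ as in (1),*
$$N^*(X,Q,h)\le C'h\exp\big(-c'(\ln h)^{1/(q+1)}\big).$$

*(b) If $X$ is not superreflexive, then $N^*(X,Q,h)\ge h/70-1$. This holds already for a single equation, $Y=\mathbb R$.*

PROOF *(a)* Normalize so that $\mu=L=1$. There is no longer a unique path to follow, so we must control how far the iterates travel.

An *$(r,w,\Lambda)$-step* is a procedure with the following property. Given $x$ at $y$ and $\|y'-y\|\le r$, it uses at most $w-1$ evaluations and returns $x'$ at $y'$ with $\|x'-x\|\le\Lambda r$. A Newton step is a $(\frac12,2,2)$-step.

Fix an integer $i\ge1$. Put $\eta=1/(4i)$ and $\theta=\eta/(20Q)$, and take $J$ and $k$ from Lemma 2.0. Suppose we have an $(r,w,\Lambda)$-step with $r\ge\frac12$ and $(1+3\eta)\Lambda\le5$. We construct from it a
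$$\big(2^kr,\ \tfrac{23}{24}2^kw,\ (1+3\eta)\Lambda\big)\text{-step}. \tag{8}$$

Parametrize the given segment as $y(t)$, $0\le t\le2^k$. Treat a dyadic interval $[a,b]$, starting from a point $x_a$ at $y(a)$, as follows. If $\ell=1$, use the old step. Otherwise treat $[a,m]$ to get $x_m$, and evaluate at $p=2x_m-x_a$. Test whether
$$\ell\ge2/\eta,\qquad\|F(p)-y(b)\|\le\eta r\ell/2,\qquad\|x_m-x_a\|\le(1+\eta)\Lambda r\ell/2. \tag{9}$$
If (9) fails, treat $[m,b]$. If it holds, call $[m,b]$ skipped, and go from $p$ to a point $x_b$ at $y(b)$ with $\lceil\eta\ell/2\rceil\le\eta\ell\le\ell/4$ old steps. In that case
$$\|x_b-x_m\|\le(1+3\eta)\Lambda r\ell/2.$$

Let $\gamma$ be the polygon through the computed points $x_t$. Its speed is at most $(1+3\eta)\Lambda r\le5r$ on skipped intervals and at most $\Lambda r$ elsewhere. Apply Lemma 2.0 with $K=5r$, and consider an interval of the resulting length $\ell>2^J\ge4/\eta$ that satisfies (2).

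If this interval was not treated, it lies in a skipped interval. If it was treated, then
$$\|F(p)-y(b)\|\le Q\|p-x_b\|+\tfrac12\le\eta r\ell/4+\tfrac12\le\eta r\ell/2.$$
So either its right half is skipped or the last inequality in (9) fails. In the latter case the speed bounds force more than a third of its left half to be skipped.

In every case at least a sixth of the interval is skipped. Hence at least a twelfth of $[0,2^k]$ is skipped, and at most $\frac{23}{24}2^k$ old steps are used. There are fewer tests than old steps. This proves (8).

Since $2(1+3\eta)^i<5$, we may apply (8) $i$ times, starting from the Newton step. If $2^{ki}\le2h$, repeating the resulting step solves the problem in at most $1+8h(23/24)^i$ evaluations. As $ki=O(i^{q+1})$, for large $h$ we may take $i$ of order $(\ln h)^{1/(q+1)}$.

*(b)* We use the theorem of James and of Schäffer and Sundaresan that J-convexity is equivalent to superreflexivity; see Pisier (2016). It says that if $X$ is not superreflexive, then for all $n$ and $\eta>0$ there are $z_1,\dots,z_n$ in the unit ball with
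$$\|z_1+\dots+z_i-z_{i+1}-\dots-z_n\|>n-\eta\qquad(1\le i\le n).$$
Let $g_i$ be a norming functional for the $i$-th sum. Then $g_i(z_j)\ge1-\eta$ for $j\le i$, and $g_i(z_j)\le-1+\eta$ for $j>i$.

Let $M=\lfloor h/70\rfloor$, which we may assume is at least 1. Take $\eta$ small and $n$ large. As in Claim 5.1, choose in round $t\le M$ a set $A_t\subset A_{t-1}$, with at least two elements, such that the restrictions of the $g_i$, $i\in A_t$, to $H_t$ are within $\eta$ of each other.

The functional $(g_{\max A_t}-g_{\min A_t})/2$ has norm at most 1, and its restriction to $H_t$ has norm at most $\eta$. Change it by at most $\eta$ to get a functional $f_t$ that vanishes on $H_t$. Answer the evaluation at $x^t$ with
$$F_t(x)=4M+\Phi_1^t\big(f_1(x),\dots,f_t(x)\big),$$
and at the end put $F=F_M$. By Lemma 4.1(iii) and (iv), $F=F_t$ near $x^t$ and $F(x^t)\ge2M$.

Let $j=\max A_M$. Then $\min A_t<j\le\max A_t$, so $f_t(z_j)\ge1-2\eta$ for every $t$. By Lemma 4.1(i), $F'(x)$ is a convex combination of the $f_t$. So we may take $\mu=1-2\eta$ and $\lambda=1+\eta$. By Lemma 4.1(ii) we may take $L=16(1+\eta)^2$.

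For small $\eta$ we have $\lambda/\mu\le Q$ and $L|F(0)|/\mu^2\le70M\le h$. None of the first $M$ points is an approximate root, so $N^*\ge M$. ∎

**REMARK 6.1** Several points are not settled here. For square systems, the condition number at which the worst case over all Banach spaces becomes linear lies between $1.05$ and $25$, and we do not know its value. We do not know whether Theorem 1.1(c) holds for every space that is not superreflexive. The savings in Theorems 1.1(a) and 6.0(a) are not claimed to be the best possible. Our results count evaluations in exact arithmetic, and no numerical experiments were made.

---

**Bibliography 7.0**

E. L. Allgower and K. Georg, *Numerical Continuation Methods*, Springer, 1990.

S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, Geom. Funct. Anal. 9 (1999), 1092–1127.

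A. Brunel and L. Sucheston, On J-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc. 204 (1975), 79–90.

A. Brunel and L. Sucheston, Equal signs additive sequences in Banach spaces, J. Funct. Anal. 21 (1976), 286–304.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71–120.

A. A. Goldstein, How good are global Newton methods? Part 2, Report NPS-53-88-010, 1988; Part 1, Report NPS-53-89-010, 1989. Naval Postgraduate School.

C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1–14.

W. B. Johnson and L. Tzafriri, Some more Banach spaces which do not have local unconditional structure, Houston J. Math. 3 (1977), 55–60.

A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

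M. I. Ostrovskii and B. Randrianantoanina, A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces, J. Funct. Anal. 273 (2017), 598–651.

G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326–350.

G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.

B. Polyak and A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810, 2017.

S. Smale, Algorithms for solving equations, Proc. International Congress of Mathematicians, 1986, 172–195.

H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

J. Väisälä, A proof of the Mazur–Ulam theorem, Amer. Math. Monthly 110 (2003), 633–635.

I. A. Vestfrid, ε-isometries in Euclidean spaces, Nonlinear Anal. 63 (2005), 1191–1198.

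N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.
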